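\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Selecting Payments for Heterogeneous Strategic Jurors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study juries that settle a binary dispute by majority when the verdict cannot be verified and each juror cares only about her payment and her effort. A payment may be any real number, but it depends only on how many jurors cast the same vote. Caragiannis and Schwartzbach (IJCAI 2023) gave a linear program for the cheapest payments under which, at some equilibrium, an expected $x$-fraction of the $n$ jurors votes correctly. They assume that all jurors have the same effort function up to complementation. We remove this assumption. Let $C(x)$ be the least total effort that yields the fraction $x$; no individually rational payments can cost less. For arbitrary known effort functions, we construct individually rational payments with an equilibrium that yields at least the fraction $x$ at expected cost at most $C(x+3/\sqrt n)$, whenever the fraction $x+3/\sqrt n$ is attainable. With at most $n/2$ different effort functions, the cost can be brought arbitrarily close to $C(x)$, and the bound $n/2$ is sharp. We also address their question about stability. In their scenario, we give an explicit optimal solution of the linear program that is stable under best responses whenever any feasible solution is. For large heterogeneous juries that satisfy Lipschitz and separation assumptions, we obtain stable equilibria at cost $C(x)+O(\sqrt n)$, and at cost exactly $C(x)$ if the number of different effort functions is a small enough fraction of $n$.
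\end{abstract}

\section{Introduction}
We consider the problem of buying a correct verdict, as cheaply as possible, from jurors of different abilities. The problem arises in decentralized courts such as Kleros~\cite{kleros}. There, the jurors are anonymous, they have no interest in the case, and nobody can check their verdict. The only way to make them examine the evidence is to pay them according to how their votes compare with each other.

Caragiannis and Schwartzbach~\cite{CS} model this situation as a game. Each agent has an \emph{effort function}, which determines how her effort affects the quality of her opinion, and a common \emph{payment function} pays her according to the fraction of agents who vote as she does. Their main result \cite[Theorem 7]{CS} concerns juries in which every effort function is $f$ or $1-f$, for a single function $f$. It states that a linear program finds the cheapest payment function that satisfies a certain monotonicity condition and has an equilibrium with non-negative utilities and an expected $x$-fraction of correct votes.

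The assumption of a single function $f$ is essential to that argument. It forces all agents to be correct with the same probability, so the equilibrium is known in advance and the constraints are linear. With different effort functions, the designer must also decide how the work is divided, and one payment function must give each agent both the right incentive and the right compensation. The linear program also ignores stability. Some of its solutions lose the intended equilibrium in the experiments of \cite{CS}, and the authors ask whether this can be prevented. This leads to the following question.

\begin{quote}
\em What does a correct adjudication cost when the jurors have different effort functions, and when can it be obtained at a stable equilibrium?
\end{quote}

\paragraph{Our contributions.}
Our benchmark is $C(x)$, the least total effort with which the agents can produce an expected $x$-fraction of correct votes. Even payments that depend on identities and on the ground truth cannot cost less if utilities are to be non-negative. Say that two agents have the same \emph{type} if their effort functions are equal or complementary; the theorem of \cite{CS} covers one type.

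Our main result (Theorem~\ref{thm:main}) allows $n$ arbitrary types. Whenever the fraction $x+3/\sqrt n$ is attainable, we construct a payment function that yields at least the fraction $x$ at cost at most $C(x+3/\sqrt n)$. For fixed $x$, and marginal costs bounded away from zero and infinity in the relevant range, this is within a factor $1+O(1/\sqrt n)$ of the optimum. With at most $n/2$ types, we achieve cost $C(x)+\varepsilon$ for every $\varepsilon>0$, and this is impossible in general for any larger number of types (Theorem~\ref{thm:types}). These constructions do not impose the monotonicity condition of \cite{CS}. They cannot: with just two types, that condition can increase the cost by a factor arbitrarily close to $n$.

We then turn to stability under best responses. For one type, we solve the linear program of \cite{CS} in closed form, and we show that our solution is stable whenever any feasible solution is (Theorem~\ref{thm:one}). For large juries with Lipschitz best responses, Theorem~\ref{thm:stable} gives two more constructions. The first costs exactly $C(x)$. It allows a small linear number of types, provided that an agent's accuracy determines her effort in the cheapest division of work. The second costs $C(x)+O(\sqrt n)$ and satisfies the monotonicity condition. It allows $n$ types, provided that this dependence is Lipschitz. Both keep the guarantee of \cite{CS} that no equilibrium has agents biased in opposite directions, and in both an initial average advantage of order $1/\sqrt n$ suffices for convergence to the intended equilibrium.

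As in \cite{CS}, the designer knows the effort functions, and payments may be negative and are not bounded in size.

\paragraph{Related work.}
Apart from \cite{CS}, the closest work is that of Br\"ustle et al.~\cite{anon} on anonymous contracts. In their model, effort is binary and each agent's success is observable. With negative payments, they extract the full welfare when success probabilities are distinct, and they show a logarithmic loss in general. Our Lemma~\ref{lem:interp} is a counterpart of their extraction result for a designer who cannot tell a success from a failure, which is the reason for the bound $n/2$. The idea of extracting surplus through linearly independent beliefs goes back to Cr\'emer and McLean~\cite{CM}. The idea of sustaining nearly efficient behaviour by small deviations and large stakes, which we use in Lemma~\ref{lem:pool}, appears in the work of Legros and Matthews~\cite{LM} and Rahman~\cite{R}.

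Incentives for effort without verification have been studied in peer prediction, e.g., by Dasgupta and Ghosh~\cite{DG} and Liu and Chen~\cite{LC}. Cai et al.~\cite{CDP} buy unverifiable data at cost from heterogeneous workers, using a different contract for each worker. More recently, Chen and Golab~\cite{CG} derived incentive conditions for sharing rewards and penalties in binary aggregation, and Beccuti and Schneider~\cite{BS} studied fixed-budget rewards for ex-ante identical voters with endogenous weights. We are not aware of an earlier extension of the theorem of \cite{CS} to heterogeneous agents.

\section{Modeling assumptions and notation}
We use the model of \cite{CS}. Each agent $i\in[n]=\{1,\dots,n\}$, where $n\ge2$, votes either for the ground truth $T$ or for the other alternative $F$. With effort $\lambda\ge0$, she receives the signal $T$ with probability $f_i(\lambda)$, independently of the other agents. She also chooses the probability with which she follows her signal. The effort function $f_i$ is continuously differentiable with $f_i(0)=1/2$, and it is either strictly increasing and strictly concave, or strictly decreasing and strictly convex. An agent is paid $p(j/n)\in\R$ if $j$ agents, including herself, cast her vote. Her utility is her expected payment minus her effort.

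The \emph{accuracy} $y_i$ of agent $i$ is the probability that she casts a $T$-vote. Her \emph{type} is the function $g_i=\max\{f_i,1-f_i\}$, and we write $\bar g_i=\sup g_i$. Effort $\lambda$ allows her exactly the accuracies in $[1-g_i(\lambda),g_i(\lambda)]$. Hence the least effort needed for accuracy $a$ is
\[
c_i(a)=g_i^{-1}(\max\{a,1-a\}),\qquad 1-\bar g_i<a<\bar g_i .
\]
This function is strictly convex. On $[1/2,\bar g_i)$, its derivative is continuous and increases from $\theta_i=1/g_i'(0)>0$ to infinity. Put $\theta=\min_i\theta_i$. A best-responding agent wastes no effort, so we describe the strategies by the \emph{profile} $y=(y_1,\dots,y_n)$.

Let $m_i$ be the number of $T$-votes by agents other than $i$, and $m_{ij}$ the number by agents other than $i$ and $j$. The expected payments to agent $i$ for a $T$-vote and for an $F$-vote are
\[
A_i=\E\left[p\left(\tfrac{1+m_i}{n}\right)\right]\quad\text{and}\quad B_i=\E\left[p\left(\tfrac{n-m_i}{n}\right)\right],
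\]
and her \emph{incentive} is $Q_i=A_i-B_i$. These are multi-affine functions of $y\in[0,1]^n$ that do not depend on $y_i$. Call a function $h$ on $\{0,\dots,n-1\}$ \emph{even} if $h(n-1-t)=h(t)$ and \emph{odd} if $h(n-1-t)=-h(t)$. Choosing $p$ is the same as choosing an even function $s$ and an odd function $q$ with $p(\frac{1+t}{n})=s(t)+q(t)/2$. Then $Q_i=\E[q(m_i)]$, and the expected payment to agent $i$ is
\begin{equation}\label{eq:pay}
y_iA_i+(1-y_i)B_i=\E[s(m_i)]+(y_i-1/2)Q_i .
\end{equation}
Her best response to the incentive $Q$ is therefore the unique maximizer $r_i(Q)$ of $Qa-c_i(a)$. As in \cite[Lemma 1]{CS}, we have $r_i(Q)=1/2$ for $|Q|\le\theta_i$, $c_i'(r_i(Q))=Q$ for $Q>\theta_i$, and $r_i(-Q)=1-r_i(Q)$. The \emph{equilibria} are the fixed points of the best-response map
\[
\Phi(y)=\big(r_1(Q_1(y)),\dots,r_n(Q_n(y))\big).
\]
An equilibrium is \emph{simple} if its accuracies are all at least $1/2$ or all at most $1/2$. It is \emph{stable} if the iterates of $\Phi$ converge to it from every point of some neighbourhood.

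A payment function \emph{implements $x$ at cost $W$} if it has an equilibrium $y$ with $\sum_iy_i\ge nx$, non-negative utilities, and total expected payment $W$. We repeatedly use Hoeffding's inequality~\cite{H}: a sum of at most $n$ independent Bernoulli variables falls short of its mean by $a$ or more with probability at most $e^{-2a^2/n}$. In particular, for $x>1/2$ the majority at such an equilibrium is wrong with probability at most $e^{-2n(x-1/2)^2}$.

A fraction $x$ is \emph{attainable} if $1/2<x<\frac1n\sum_i\bar g_i$. In this case there is a unique $\mu=\mu(x)>\theta$ with $\sum_ir_i(\mu)=nx$. We define the \emph{efficient profile} $y^*$, its efforts, and its total effort by
\[
y_i^*=r_i(\mu),\qquad \lambda_i^*=c_i(y_i^*),\qquad C(x)=\sum_i\lambda_i^* .
\]
We call $y^*$ \emph{separating} if $y_i^*=y_j^*$ implies $\lambda_i^*=\lambda_j^*$. This holds, for instance, when $g_i(\lambda)=g(a_i\lambda)$ for a common function $g$ and speeds $a_i>0$, because an accuracy $y_i^*>1/2$ then determines $a_i$.

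Our running times count operations on real numbers and evaluations of $g_i$, $c_i$, and $c_i'$. We also count the computation of an efficient profile, which amounts to solving one monotone equation in $\mu$, as a basic step. With one type, this step is just the evaluation of $f^{-1}$ and $f'$ that is needed to write down the linear program of \cite{CS}.

\section{Equilibrium analysis}
We begin by confirming that $C(x)$ is a lower bound on the cost.

\begin{lemma}[lower bound]\label{lem:lower}
Let $x$ be attainable. Then $0\le\lambda_i^*\le\mu(y_i^*-1/2)$ for all $i$, and every profile $y$ satisfies
\begin{equation}\label{eq:lower}
\sum_ic_i(y_i)\ge C(x)+\mu\Big(\sum_iy_i-nx\Big).
\end{equation}
In particular, no payment function implements $x$ at cost below $C(x)$, and $C(x')\ge C(x)+n\mu(x)(x'-x)$ for every attainable $x'$.
\end{lemma}

\begin{proof}
By the definition of $r_i$, we have $\mu y_i^*-\lambda_i^*\ge\mu y_i-c_i(y_i)$. Taking $y_i=1/2$ gives the first claim, and summing over $i$ gives (\ref{eq:lower}). When utilities are non-negative, the total expected payment is at least the total effort. The last claim is (\ref{eq:lower}) for the efficient profile of $x'$.
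\end{proof}

Write $\Delta h(t)=h(t+1)-h(t)$. By conditioning on one vote, we obtain, for $i\ne j$,
\begin{equation}\label{eq:diff}
\frac{\partial Q_i}{\partial y_j}=\E[\Delta q(m_{ij})],\qquad Q_i-Q_j=(y_j-y_i)\frac{\partial Q_i}{\partial y_j}.
\end{equation}
The second identity holds in the same way for $A_i$ and for $B_i$. The condition imposed in the linear program of \cite{CS} is exactly $\Delta q\ge0$. We call it the \emph{monotonicity condition}. By \cite[Lemma 4]{CS}, it makes all equilibria simple. The argument given there has some slack, which we will need.

\begin{lemma}[relaxed condition for simple equilibria]\label{lem:simple}
If $\Delta q(t)\ge-2\theta$ for $t=0,\dots,n-2$, then all equilibria are simple.
\end{lemma}

\begin{proof}
At an equilibrium with $y_i>1/2>y_j$, we would have $Q_i>\theta$ and $Q_j<-\theta$. However, (\ref{eq:diff}) gives $Q_i-Q_j\le2\theta(y_i-y_j)\le2\theta$.
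\end{proof}

Next, we determine how differently one payment function can treat different agents. We use the generating polynomials
\[
L_i(z)=1-y_i+y_iz,\qquad P=\prod_jL_j,\qquad P_i=P/L_i,\qquad P_{ij}=P/(L_iL_j).
\]
A payment function corresponds to a linear functional $\pi$ on the polynomials of degree at most $n-1$, through $\pi(z^t)=p(\frac{1+t}{n})$. For such a polynomial $U$, let $\widetilde U(z)=z^{n-1}U(1/z)$ be its reversal. Then
\begin{equation}\label{eq:gen}
A_i=\pi(P_i),\qquad B_i=\pi(\widetilde P_i),\qquad \frac{\partial P_i}{\partial y_j}=(z-1)P_{ij}.
\end{equation}
A \emph{class} of a profile is a maximal set of agents with equal accuracy.

\begin{lemma}[interpolation]\label{lem:interp}
Let $y\in[1/2,1)^n$ have $k$ classes.
\begin{itemize}
\item[(a)] Suppose that at least $2k$ agents have accuracy above $1/2$. Then the values of $A_i$ and $B_i$ at $y$ can be prescribed arbitrarily for each class.
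\item[(b)] Suppose that all accuracies exceed $1/2$ and every class has at least four agents. Then, for each class, we can additionally prescribe the common value at $y$ of $\partial A_i/\partial y_j$, and that of $\partial B_i/\partial y_j$, over distinct agents $i,j$ of the class.
\end{itemize}
In both cases, a payment function with the prescribed values is found by solving a linear system in $n$ unknowns.
\end{lemma}

\begin{proof}
In case (a), let $\mathcal B$ consist of one polynomial $P_i$ per class, and let $S$ contain one agent per class. In case (b), let $\mathcal B$ also contain one polynomial $(z-1)P_{ij}=(z-1)P/L_i^2$ per class, and let $S$ contain two agents per class. By (\ref{eq:gen}), it suffices to show that the members of $\mathcal B$ and their reversals are jointly linearly independent.

The root $-(1-y_i)/y_i$ of $L_i$ lies in $[-1,0)$ and differs from class to class. After division by $P$, the members of $\mathcal B$ become the functions $1/L_i$ and $(z-1)/L_i^2$. These have, respectively, a simple and a double pole at the root of $L_i$, and no other pole. Hence $\mathcal B$ is linearly independent, and so is the set of its reversals.

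It remains to show that a polynomial $U$ in the span of both sets is zero. Every member of $\mathcal B$ is divisible by $\prod_{j\notin S}L_j$, so $U$ has $n-|S|$ roots in $[-1,0)$, counted with multiplicity. Every reversal is divisible by $\prod_{j\notin S}(y_j+(1-y_j)z)$. In both cases, at least $|S|$ agents outside $S$ have $y_j>1/2$, so $U$ also has $|S|$ roots in $(-\infty,-1)$. A polynomial of degree at most $n-1$ with $n$ roots is zero.
\end{proof}

Since $\E[s(m_i)]=(A_i+B_i)/2$, part (a) also provides an even function $s$ with any prescribed value of $\E[s(m_i)]$ for each class.

A payment function has only $n$ parameters, so interpolation cannot set the incentives and the payments of $n$ different agents. The next lemma avoids the need to do so. In effect, each agent places a nearly fair bet on her own vote, with a stake proportional to the amount by which the others in her group exceed a common target accuracy. Tiny deviations from the target then generate exactly the incentive that each agent needs.

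\begin{lemma}[pooling]\label{lem:pool}
Partition the agents into groups of size at least four. Let $v,w\in\R^n$ be constant on each group, with different values of $v$ on different groups. Let $\varepsilon>0$ satisfy $[v_i-\varepsilon,v_i+\varepsilon]\subset(1/2,\bar g_i)$ for all $i$. Then we can compute, in time polynomial in $n$, a payment function with an equilibrium at which each agent $i$ has accuracy within $\varepsilon$ of $v_i$ and expected payment within $\varepsilon$ of $w_i$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:interp} twice at the profile $v$. First, we obtain an even function $s_0$ with $\E[s_0(m_i)]=w_i$. Second, we obtain a payment function $p_1$ for which, at $v$,
\[
A_i=B_i=0,\qquad \frac{\partial A_i}{\partial y_j}=1-v_i,\qquad \frac{\partial B_i}{\partial y_j}=-v_i
\]
whenever $j\neq i$ is in the group of $i$. Throughout the proof, $A_i$ and $B_i$ refer to $p_1$. If $j$ is in another group, both derivatives vanish at $v$ by the second identity in (\ref{eq:diff}), because $v_j\ne v_i$.

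Let $D\ge1$ bound the absolute values of $s_0$ and $p_1$, and set
\[
K=\max_ic_i'(v_i+\varepsilon),\qquad \eta=\frac{\varepsilon}{16Dn^2(1+K)},\qquad M=\frac{4K}{\eta}.
\]
Our payment function is $p(\frac{1+t}{n})=s_0(t)+Mp_1(\frac{1+t}{n})$. Its incentives are $M(A_i-B_i)$.

Let $J$ be the matrix with $J_{ij}=1$ if $i$ and $j$ are distinct agents of the same group, and $J_{ij}=0$ otherwise. The block of a group of size $b$ has inverse $\frac{1}{b-1}\mathbf 1\mathbf 1^{\top}-I$, so $\|J^{-1}\|_\infty\le2$. A multi-affine function bounded by $D$ on the unit cube has first derivatives bounded by $2D$ and second derivatives bounded by $4D$ there. Thus, for $\|u\|_\infty\le\eta$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
|A_i(v+u)-(1-v_i)(Ju)_i|\le2Dn^2\eta^2,\qquad |B_i(v+u)+v_i(Ju)_i|\le2Dn^2\eta^2 .
\end{equation}
Hence $A_i(v+u)-B_i(v+u)=(Ju)_i+R_i(u)$, where $R$ is continuous and $\|R(u)\|_\infty\le4Dn^2\eta^2\le\eta/4$. Consider the continuous map
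\[
u\mapsto J^{-1}\Big(\frac{c_i'(v_i+u_i)}{M}-R_i(u)\Big)_{i\in[n]}
\]
on the cube $\|u\|_\infty\le\eta$. Its values have norm at most $2(\eta/4+\eta/4)=\eta$, so it has a fixed point $u$ by Brouwer's theorem. The profile $y=v+u$ satisfies $y_i>1/2$ and $M(A_i(y)-B_i(y))=c_i'(y_i)$ for all $i$. It is therefore an equilibrium, and $|y_i-v_i|\le\eta\le\varepsilon$.

We now bound the payments at $y$. Since $y_i(1-v_i)-(1-y_i)v_i=u_i$, the estimates (\ref{eq:taylor}) give
\[
|y_iA_i(y)+(1-y_i)B_i(y)|\le|u_i(Ju)_i|+2Dn^2\eta^2\le3Dn^2\eta^2 .
\]
Moreover, $\E[s_0(m_i)]$ changes by at most $2Dn\eta$ between $v$ and $y$. So the expected payment to agent $i$ differs from $w_i$ by at most $2Dn\eta+12KDn^2\eta\le\varepsilon$.
\end{proof}

\section{Selecting payments for heterogeneous juries}
We now use Lemma~\ref{lem:pool} for a jury with arbitrary effort functions. The members of a group must have nearly the same accuracy and nearly the same expected payment. So we group agents who are similar in both respects at an efficient profile, and then round accuracies down and payments up.

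\begin{theorem}\label{thm:main}
Consider $n$ agents with arbitrary effort functions, and let $x>1/2$ be such that $x+3/\sqrt n$ is attainable. In time polynomial in $n$, we can compute a payment function that implements $x$, at a simple equilibrium, at cost at most $C(x+3/\sqrt n)$.
\end{theorem}

\begin{proof}
In this proof, $y^*$, $\lambda^*$, and $\mu$ refer to the fraction $x_1=x+1/\sqrt n$. Since $1/2+3/\sqrt n<1$, we have $\sqrt n>6$. Hence $h=\lceil\sqrt n/2\rceil$ satisfies $3h<2\sqrt n$ and $n/h>9$.

Sort the agents by $y_i^*$ and cut the list into $h$ consecutive blocks of size $\lfloor n/h\rfloor$ or $\lceil n/h\rceil$. Sort each block by $\lambda_i^*$ and cut it into consecutive groups of between four and seven agents. Let $a_i$ be the smallest value of $y^*$, and $b_i$ the largest value of $\lambda^*$, in the group of agent $i$.

In a block, at most $\lceil n/h\rceil-1<n/h$ of the differences $y_i^*-a_i$ are non-zero, and each is at most the range (maximum minus minimum) of $y^*$ in that block. These ranges add up to at most $1/2$. Therefore
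\begin{equation}\label{eq:down}
\sum_ia_i\ge nx_1-\frac{n}{2h}\ge nx .
\end{equation}
In a group, at most six of the differences $b_i-\lambda_i^*$ are non-zero, and each is at most the range of $\lambda^*$ in that group. By Lemma~\ref{lem:lower}, all efforts $\lambda_i^*$ lie in $[0,\mu/2]$, so within a block these ranges add up to at most $\mu/2$. Therefore
\begin{equation}\label{eq:up}
\sum_ib_i\le C(x_1)+3h\mu .
\end{equation}

Put $\delta=(2\sqrt n-3h)\mu/(3n)>0$. To the group of agent $i$, assign the open interval from $a_i$ to the minimum of $g_j(\lambda_j^*+\delta)$ over its members $j$. This interval is non-empty because $g_j(\lambda_j^*+\delta)>y_j^*\ge a_i$. Choose a target accuracy in each interval, different for different groups, and let $v$ be the resulting profile. Choose $\varepsilon\in(0,\delta]$ so that each $[v_i-\varepsilon,v_i+\varepsilon]$ lies in the corresponding interval, and apply Lemma~\ref{lem:pool} with $w_i=b_i+2\delta$.

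At the resulting equilibrium, $y_i>a_i\ge1/2$ for all $i$. So the equilibrium is simple, and $\sum_iy_i\ge nx$ by (\ref{eq:down}). The effort of agent $i$ is at most $\lambda_i^*+\delta\le b_i+\delta$, while her expected payment lies in $[b_i+\delta,b_i+3\delta]$. Hence all utilities are non-negative. By (\ref{eq:up}) and Lemma~\ref{lem:lower}, the cost is at most
\[
C(x_1)+3h\mu+3n\delta=C(x_1)+2\sqrt n\,\mu\le C(x_1+2/\sqrt n). \qedhere
\]
\end{proof}

To express this guarantee as a ratio, put $x'=x+3/\sqrt n$. Lemma~\ref{lem:lower} gives $C(x')\le C(x)+3\sqrt n\,\mu(x')$, and convexity gives $C(x)\ge\theta n(x-1/2)$. Thus our cost exceeds that of any payment function implementing $x$ by a factor of at most
\[
1+\frac{3\mu(x')}{\theta\,(x-1/2)\sqrt n}.
\]
With fewer types, the loss can be made arbitrarily small. The next theorem determines exactly how many types allow this.

\begin{theorem}\label{thm:types}
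Let $x$ be attainable.
\begin{itemize}
\item[(a)] If there are at most $n/2$ types, then for every $\varepsilon>0$ we can compute, in time polynomial in $n$, a payment function that implements $x$ at cost at most $C(x)+\varepsilon$. If, in addition, $y^*$ is separating and $y_i^*>1/2$ for all $i$, we can take $\varepsilon=0$.
\item[(b)] If $y^*$ takes more than $n/2$ different values above $1/2$, then there is an $\varepsilon>0$ such that no payment function implements $x$ at cost less than $C(x)+\varepsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
For (a), choose for each type an accuracy $y_i$ strictly between $y_i^*$ and $g_i(\lambda_i^*+\varepsilon/n)$, different for different types. Under the additional assumption, take $y=y^*$ instead. In either case there are at most $n/2$ classes, all accuracies exceed $1/2$, and $c_i(y_i)$ and $c_i'(y_i)$ are constant on each class. By Lemma~\ref{lem:interp}(a), we can arrange that
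\[
A_i=c_i(y_i)+(1-y_i)c_i'(y_i),\qquad B_i=c_i(y_i)-y_ic_i'(y_i).
\]
Then $Q_i=c_i'(y_i)$, so $y$ is an equilibrium. By (\ref{eq:pay}), every agent's expected payment equals her effort, and the claim follows.

For (b), suppose that a sequence of payment functions implements $x$ at costs tending to $C(x)$. At the corresponding equilibria $y$, the quantities $(\mu y_i^*-\lambda_i^*)-(\mu y_i-c_i(y_i))$ are non-negative, and their sum is at most $\sum_ic_i(y_i)-C(x)$, which tends to zero. By strict convexity, $y\to y^*$. Let $S$ be a set of $k>n/2$ agents whose values $y_i^*$ are distinct and exceed $1/2$. Far enough in the sequence, the same is true of their values $y_i$, and $Q_i=c_i'(y_i)\to\mu$ for $i\in S$. Define
\[
V(z)=\Big(\frac{1+z}{2}\Big)^{2k-n-1}\prod_{j\notin S}\big(y_j+(1-y_j)z\big),\qquad U=V\prod_{j\notin S}L_j .
\]
Then $\widetilde U=U$ and $U(1)=1$. As $V$ has degree at most $k-1$, Lagrange interpolation at the roots of the $L_i$, $i\in S$, gives $V=\sum_{i\in S}\alpha_i\prod_{j\in S\setminus\{i\}}L_j$. The coefficients $\alpha_i$ are continuous in $y$ near $y^*$, so they stay bounded. We get $U=\sum_{i\in S}\alpha_iP_i$, and setting $z=1$ gives $\sum_{i\in S}\alpha_i=1$. By (\ref{eq:gen}),
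\[
0=\pi(U)-\pi(\widetilde U)=\sum_{i\in S}\alpha_iQ_i\longrightarrow\mu>0,
\]
a contradiction.
\end{proof}

Case (b) occurs for every number of types above $n/2$. It suffices to take $g_i(\lambda)=1-e^{-a_i\lambda}/2$ with that many different speeds $a_i$, all close to $1$.

We close this section by showing that the monotonicity condition has to be dropped. Fix $n\ge4$ and $x\in(1/2,1)$. Let agent $1$ have cost function $c_1$ and all other agents have cost function $c_2$, where $c_1'=c_2'$ on $[x,1)$ and $c_1'(x)=1$. On $[1/2,x]$, let $c_1'$ be close to $1$, and let $c_2'$ be close to $0$ except near $x$. This makes $c_2(x)/c_1(x)$ as small as we like, and Theorem~\ref{thm:types}(a) approaches the cost $C(x)=c_1(x)+(n-1)c_2(x)$. Now suppose that $x$ is implemented with $\Delta q\ge0$, and let $i$ be the most accurate agent. Then $y_i\ge x$, so (\ref{eq:diff}) gives $Q_j\ge Q_i\ge1$ for all $j$. The best responses coincide on $[1,\infty)$, so all agents have accuracy $y_i$ and receive the same expected payment. This payment must cover the effort of agent $1$. Hence the cost is at least $nc_1(x)$, which is arbitrarily close to $n$ times $C(x)$.

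\section{Selecting payments with stable equilibria}
The results of the previous section say nothing about stability or about other equilibria. To control both, we use incentives close to a multiple of the odd function
\[
\sigma(t)=\operatorname{sgn}(2t-n+1),
\]
which rewards agreement with the majority of the other agents. Apart from a shift and the treatment of ties, this is the threshold payment tested experimentally in \cite{CS}.

We start with one type, and omit the index of $c_i$ and $r_i$. The feasible solutions of the linear program of \cite{CS} are the payment functions with $\Delta q\ge0$ for which $(x,\dots,x)$ is an equilibrium with non-negative utilities. Put $G(a)=\E[\sigma(\Bin(n-1,a))]$, and let $p^\circ$ be the payment function with
\[
s^\circ(t)=c(x)-\mu(x-1/2),\qquad q^\circ(t)=\frac{\mu}{G(x)}\,\sigma(t).
\]

\begin{theorem}\label{thm:one}
Suppose that all agents have the same type and that $x$ is attainable. Then $p^\circ$ is an optimal solution of the linear program of \cite{CS}, and its cost is $C(x)$. Let $p$ be any feasible solution, and iterate $\Phi$ from a common accuracy in $[1/2,1]$. In every round, the common accuracy under $p^\circ$ lies between $x$ and the common accuracy under $p$. Moreover, if $(x,\dots,x)$ is stable under some feasible solution, then it is stable under $p^\circ$.
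\end{theorem}

\begin{proof}
The function $q^\circ$ is non-decreasing. At $(x,\dots,x)$, every agent has incentive $\mu$ and, by (\ref{eq:pay}), expected payment $c(x)$. So $p^\circ$ is feasible, and it is optimal by Lemma~\ref{lem:lower}.

The function $q$ of a feasible solution is odd and non-decreasing. It is therefore a non-negative combination of the functions $q_k(t)=\mathbf 1[t\ge k]-\mathbf 1[t\le n-1-k]$ with $\lceil n/2\rceil\le k\le n-1$, the first of which is $\sigma$. Let $G_k(a)=\E[q_k(\Bin(n-1,a))]$. Then $G_k(1/2)=0$, and differentiating the two binomial tails gives
\begin{equation}\label{eq:cosh}
G_k'(a)=2(n-1)\binom{n-2}{k-1}\big(a(1-a)\big)^{n/2-1}\cosh\Big(\Big(k-\frac n2\Big)\ln\frac{a}{1-a}\Big).
\end{equation}
For $\alpha\ge\beta\ge0$, the ratio $\cosh(\alpha\tau)/\cosh(\beta\tau)$ is non-decreasing in $\tau\ge0$. Hence $G_k'/G'$ is non-decreasing on $(1/2,1)$. The same holds for $G_k(a)/G(a)$, which is the average of $G_k'/G'$ over $(1/2,a)$ with weight $G'$.

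Let $Q(a)$ and $Q^\circ(a)$ be the incentives under $p$ and $p^\circ$ at the common accuracy $a$. We have shown that $Q/Q^\circ$ is non-decreasing on $(1/2,1)$, and $Q(x)=Q^\circ(x)=\mu$. So $0\le Q\le Q^\circ$ on $[1/2,x]$, and $Q^\circ\le Q$ on $[x,1]$. If the current accuracies under $p$ and $p^\circ$ satisfy $1/2\le a\le a^\circ\le x$, then
\[
1/2\le r(Q(a))\le r(Q^\circ(a))\le r(Q^\circ(a^\circ))\le x .
\]
Similarly, $x\le a^\circ\le a$ implies $x\le r(Q^\circ(a^\circ))\le r(Q(a))$. The comparison follows by induction.

If $(x,\dots,x)$ is stable under $p$, then for small $\delta>0$ the iterates from the common accuracies $x\pm\delta$ converge to it under $p$, and hence under $p^\circ$. By (\ref{eq:diff}), the map $\Phi$ of $p^\circ$ is coordinatewise monotone. So the iterates from any point of $[x-\delta,x+\delta]^n$ lie between these two sequences and converge too.
\end{proof}

The last step also shows that $p^\circ$ is stable whenever $r$ is differentiable at $\mu$ and $\mu r'(\mu)G'(x)<G(x)$, since $x$ is then an attracting fixed point of $a\mapsto r(Q^\circ(a))$. The instance reported as unstable in \cite{CS} has $f(\lambda)=1-e^{-\lambda}/2$, $n=100$, and $x=3/4$. Here $\mu r'(\mu)=1/4$, $G(x)>0.99$, and $G'(x)\le198\cdot(3/4)^{49}<10^{-3}$ by (\ref{eq:cosh}). So this instance has a stable optimal solution.

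We now return to heterogeneous juries. Fix an attainable $x$, and put
\[
\gamma=x-1/2,\qquad \xi=e^{-\gamma^2n/2}.
\]
We assume that, for some $\ell>0$,
\begin{equation}\label{eq:large}
\text{every $r_i$ is $\ell$-Lipschitz}\qquad\text{and}\qquad \xi\le\min\Big\{\frac{\theta}{4\mu},\ \frac{\gamma}{40n\ell\mu}\Big\}.
\end{equation}
If $x$ is fixed and $\ell$, $\mu$, and $1/\theta$ are bounded, the inequality holds for all large $n$. Note that $\ell\mu\ge\gamma$, because $\gamma$ is the average of $r_i(\mu)-r_i(0)$. Hence (\ref{eq:large}) implies $\xi\le1/80$ and $\gamma n\ge8$.

Besides the iteration of $\Phi$, we consider the \emph{sampled dynamics} used in the experiments of \cite{CS}. There, agent $i$ plays $r_i(q(m_i))$, where $m_i$ is the realized count from the previous round.

\begin{lemma}[convergence]\label{lem:conv}
Assume (\ref{eq:large}), and suppose that $|q(t)-\mu\sigma(t)|\le4\mu\xi$ for all $t$. Let $Z=\{y\in[0,1]^n:\|y-y^*\|_\infty\le\gamma/4\}$.
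\begin{itemize}
\item[(a)] All equilibria are simple, and exactly one of them lies in $Z$.
\item[(b)] This equilibrium is stable. The iterates of $\Phi$ converge to it geometrically from every profile whose average accuracy is at least
\[
\frac12+\frac1n+\sqrt{\frac{\ln(16\ell\mu/\gamma)}{2n}} .
\]
\item[(c)] In the sampled dynamics, if a round has more than $n/2+1$ $T$-votes, then so does each of the next $R$ rounds, with probability at least $1-R\xi$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\Delta q\ge-8\mu\xi\ge-2\theta$, so all equilibria are simple by Lemma~\ref{lem:simple}. On $Z$, we have $\sum_iy_i\ge n/2+3\gamma n/4\ge n/2+\gamma n/2+2$. Hoeffding's inequality then gives
\begin{equation}\label{eq:tail}
\Pr[m_i\le n/2]\le\Pr[m_{ij}\le n/2]\le\xi\qquad\text{on }Z .
\end{equation}
At any profile, $|Q_i-\mu|\le2\mu\Pr[m_i\le n/2]+4\mu\xi$. Suppose that $\Pr[m_i\le n/2]\le\gamma/(16\ell\mu)$ for all $i$. Then
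\[
\|\Phi(y)-y^*\|_\infty\le\gamma/8+4\ell\mu\xi<\gamma/4 .
\]
The supposition holds on $Z$ by (\ref{eq:tail}), and at the profiles described in (b) by Hoeffding's inequality. So $\Phi$ maps all these points to the interior of $Z$ relative to $[0,1]^n$.

The function $\Delta\sigma$ takes values in $[0,2]$ and vanishes for $t>n/2$. By (\ref{eq:diff}) and (\ref{eq:tail}), $|\partial Q_i/\partial y_j|\le2\mu\xi+8\mu\xi$ on the convex set $Z$. Thus $\Phi$ is a contraction of $Z$ in the maximum norm, with factor at most $10n\ell\mu\xi\le1/8$. Banach's fixed point theorem completes the proof of (a) and (b).

For (c), after a round with more than $n/2+1$ $T$-votes, every agent observes $m_i>n/2$. So $|q(m_i)-\mu|\le4\mu\xi$, and the next profile lies in $Z$. By Hoeffding's inequality, the next round has at most $n/2+1$ $T$-votes with probability at most $\xi$. A union bound finishes the proof.
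\end{proof}

We also need a quantitative form of interpolation. The operator $\Delta$ is nilpotent on polynomials of bounded degree, so $1+a\Delta$ is invertible on them. If $m$ is the number of $T$-votes in a set $I$ of agents, then
\begin{equation}\label{eq:conv}
\E[h(t+m)]=\Big(\prod_{j\in I}(1+y_j\Delta)\,h\Big)(t).
\end{equation}

\begin{lemma}\label{lem:deconv}
Let $I\subseteq[n]$ and $y\in[0,1]^n$, and let $\rho$ be a polynomial of degree at most $d$, where $1\le d\le n$. Then $h=\prod_{j\in I}(1+y_j\Delta)^{-1}\rho$ satisfies
\[
|h(t)|\le(3en/d)^d\max_{0\le l\le d}|\Delta^l\rho(0)|\qquad\text{for }t=0,\dots,n-1 .
\]
\end{lemma}

\begin{proof}
Since $h(t)=((1+\Delta)^th)(0)$, we have $h(t)=\sum_{l\le d}\alpha_l\Delta^l\rho(0)$, where $\alpha_l$ is the coefficient of $z^l$ in $(1+z)^t\prod_{j\in I}(1+y_jz)^{-1}$. This is a product of fewer than $2n$ power series whose coefficients are at most $1$ in absolute value. Hence $|\alpha_l|\le\binom{2n+l-1}{l}\le\binom{3n}{l}$. Finally, $\sum_{l\le d}\binom{3n}{l}\le(3en/d)^d$.
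\end{proof}

The even part $s$ of a payment function has no influence on best responses. We can therefore choose $q$ for stability and use $s$ to reduce the cost.

\begin{theorem}\label{thm:stable}
Let $x$ be attainable and assume (\ref{eq:large}). In each of the following two cases, we can compute in time polynomial in $n$ a payment function that has all the properties in Lemma~\ref{lem:conv} and implements $x$ at its stable equilibrium in $Z$.
\begin{itemize}
\item[(a)] The profile $y^*$ is separating and has $k$ classes, where $k\ln(6en/k)\le\gamma^2n/2$. Then the equilibrium is $y^*$ and the cost is exactly $C(x)$.
\item[(b)] For some $\kappa$, we have $|\lambda_i^*-\lambda_j^*|\le\kappa|y_i^*-y_j^*|$ for all $i,j$. Then the payment function satisfies the monotonicity condition and the cost is $C(x)+O(\sqrt n)$. The hidden constant depends only on $x$ and on upper bounds for $\kappa$, $\ell$, and $\mu$.
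\end{itemize}
\end{theorem}

\begin{proof}
We start with (a). The assumption on $k$ implies $k\le\gamma^2n/4\le\gamma n/8$. Let $S$ contain one agent from each class, and let $m$ be the number of $T$-votes outside $S$ at the profile $y^*$. Then $\E[m]\ge n/2+7\gamma n/8$, so $\Pr[m\le n/2]\le\xi^2$.

Identify a vector $\rho\in\R^k$ with the polynomial of degree less than $k$ that takes these values at $0,\dots,k-1$. Then $|\Delta^l\rho(0)|\le2^k\|\rho\|_\infty$ for all $l$. By (\ref{eq:conv}) and Lemma~\ref{lem:deconv}, there is a polynomial $h_\rho$, depending linearly on $\rho$, such that
\[
\E[h_\rho(j+m)]=\rho(j)\qquad\text{and}\qquad |h_\rho(t)|\le(6en/k)^k\|\rho\|_\infty\le\|\rho\|_\infty/\xi
\]
for $j=0,\dots,k-1$ and $t=0,\dots,n-1$. Let $H_\rho$ be the odd function that agrees with $h_\rho$ for $t>(n-1)/2$. It obeys the same bound, and so
\[
\big|\E[H_\rho(j+m)]-\rho(j)\big|\le\frac{2\|\rho\|_\infty}{\xi}\cdot\xi^2\le\frac{\|\rho\|_\infty}{2}.
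\]
Thus the linear map $\rho\mapsto(\E[H_\rho(j+m)])_{j<k}$ is invertible, and its inverse has norm at most $2$. The numbers $1-\E[\sigma(j+m)]$ lie in $[0,2\xi^2]$. Solving a linear system, we find $\rho$ with $\|\rho\|_\infty\le4\xi^2$ and
\[
\E[(\sigma+H_\rho)(j+m)]=1\qquad\text{for }j=0,\dots,k-1 .
\]
Set $q=\mu(\sigma+H_\rho)$. As $|H_\rho|\le4\xi$, Lemma~\ref{lem:conv} applies. For $i\in S$, the count $m_i$ is the sum of $m$ and an independent variable with values in $\{0,\dots,k-1\}$, so $Q_i=\mu$ at $y^*$. Agents of the same class have the same incentive, and hence $y^*$ is an equilibrium.

More than $2\gamma n\ge2k$ agents have $y_i^*>1/2$, because $\sum_i(y_i^*-1/2)=\gamma n$. Since $y^*$ is separating, Lemma~\ref{lem:interp}(a) gives an even function $s$ with $\E[s(m_i)]=\lambda_i^*-\mu(y_i^*-1/2)$ for all $i$. By (\ref{eq:pay}), the expected payment to agent $i$ is exactly $\lambda_i^*$.

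We now prove (b). Take $q=(1+4\xi)\mu\sigma$, which is non-decreasing and satisfies the assumption of Lemma~\ref{lem:conv}. Let $y$ be its equilibrium in $Z$. By (\ref{eq:tail}), and because $(1+4\xi)(1-2\xi)\ge1$,
\begin{equation}\label{eq:close}
\mu\le Q_i(y)\le\mu+4\mu\xi\qquad\text{and hence}\qquad y_i^*\le y_i\le y_i^*+4\ell\mu\xi .
\end{equation}
By piecewise linear interpolation and Lemma~\ref{lem:lower}, there is a $(\kappa+\mu)$-Lipschitz function $\varphi:[0,1]\to[-\mu/2,0]$ with $\varphi(y_i^*)=\lambda_i^*-\mu(y_i^*-1/2)$ for all $i$. Agent $i$ could deviate to $y_i^*$. So, by (\ref{eq:pay}) and (\ref{eq:close}), her utility at $y$ is at least $\E[s(m_i)]-\varphi(y_i^*)$. Her expected payment is $\lambda_i^*+\E[s(m_i)]-\varphi(y_i^*)+O(\xi)$. It thus suffices to find an even function $s$ such that, at $y$,
\begin{equation}\label{eq:goal}
0\le\E[s(m_i)]-\varphi(y_i^*)\le O(1/\sqrt n)\qquad\text{for all }i .
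\end{equation}

Fix $\delta\in(0,1)$ with $\delta\ln(9e/\delta)\le\gamma^2/4$, and let $d=\lfloor\delta n\rfloor$. If $d=0$, then $n$ is bounded and $s=0$ will do. Otherwise $(9en/d)^d\le\xi^{-1/2}$. Consider the Bernstein polynomial
\[
\psi(a)=\E[\varphi(\Bin(d,a)/d)]=\sum_{l\le d}\psi_la^l .
\]
The standard deviation of $\Bin(d,a)/d$ is at most $1/(2\sqrt d)$, so $|\psi-\varphi|\le(\kappa+\mu)/(2\sqrt d)$ on $[0,1]$. The coefficient $\psi_l$ equals $\binom dl$ times the $l$-th difference of $j\mapsto\varphi(j/d)$ at $0$, so $|\psi_l|\le\binom dl2^l\mu/2\le3^d\mu/2$. Define
\[
\rho(t)=\sum_{l\le d}(-1)^l\psi_l\binom tl,\qquad h=\prod_{j\in[n]}(1+y_j^*\Delta)^{-1}\rho .
\]
Then $\Delta^l\rho(0)=(-1)^l\psi_l$, and Lemma~\ref{lem:deconv} gives $|h|\le\mu/(2\sqrt\xi)$ on $\{0,\dots,n-1\}$. At the profile $y^*$, identity (\ref{eq:conv}) gives
\[
\E[h(m_i)]=\big((1+y_i^*\Delta)^{-1}\rho\big)(0)=\sum_{l\le d}(-y_i^*)^l\Delta^l\rho(0)=\psi(y_i^*).
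\]
Let $s_0$ be the even function that agrees with $h$ for $t\ge(n-1)/2$. By (\ref{eq:tail}), replacing $h$ with $s_0$ changes this expectation by at most $\mu\sqrt\xi$. By (\ref{eq:close}), passing from $y^*$ to $y$ changes it by at most a further $4n\ell\mu^2\sqrt\xi$. So, at $y$,
\[
|\E[s_0(m_i)]-\varphi(y_i^*)|\le\zeta,\qquad\text{where }\zeta=\frac{\kappa+\mu}{2\sqrt d}+(1+4n\ell\mu)\mu\sqrt\xi=O(1/\sqrt n).
\]
The function $s=s_0+\zeta$ satisfies (\ref{eq:goal}), and it is computed without knowledge of $y$.
\end{proof}

As an example, consider the effort functions from the experiments of \cite{CS}, with an individual speed for every agent. That is, $g_i(\lambda)=1-e^{-a_i\lambda}/2$, where the $a_i$ lie in a fixed compact subinterval of $(0,\infty)$. Then $r_i(Q)=1-1/(a_iQ)$ for $Q\ge2/a_i$, and $\lambda_i^*=-\mu(1-y_i^*)\ln(2(1-y_i^*))$. For fixed $x\in(1/2,1)$, the quantities $\ell$, $\mu$, $1/\theta$, and $1/(1-y_i^*)$ are bounded, and hence so is $\kappa$. For large $n$, Theorem~\ref{thm:stable}(b) therefore gives a stable equilibrium at $1+O(1/\sqrt n)$ times the optimal cost, under the monotonicity condition, even if all $n$ speeds are different.

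Several questions remain open. Theorem~\ref{thm:types}(b) shows that some loss is unavoidable in Theorem~\ref{thm:main}, but we do not know whether $1/\sqrt n$ is its right order. Our constructions for heterogeneous juries control expected payments, while realized payments can be very large, so it would be useful to know what can be achieved with bounded deposits. Finally, every payment function has a no-effort equilibrium and a mirror image of each good equilibrium \cite[Lemmas 2 and 3]{CS}. Some initial bias towards the ground truth, as in Lemma~\ref{lem:conv}, is therefore needed for convergence, and the least bias that suffices at near-optimal cost is still to be determined.

\begin{thebibliography}{99}
\bibitem{BS} J.~Beccuti and M.~Schneider. Rewarding informed voting in PoS governance. arXiv:2610.07959, 2026.
\bibitem{anon} J.~Br\"ustle, P.~D\"utting, S.~Leonardi, T.~Ponitka, and M.~Russo. Anonymous contracts. arXiv:2602.12118, 2026.
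\bibitem{CDP} Y.~Cai, C.~Daskalakis, and C.~Papadimitriou. Optimum statistical estimation with strategic data sources. In \emph{Proceedings of COLT}, 2015.
\bibitem{CS} I.~Caragiannis and N.~I. Schwartzbach. Outsourcing adjudication to strategic jurors. In \emph{Proceedings of IJCAI}, pages 2546--2553, 2023. arXiv:2201.06597.
\bibitem{CG} C.-C.~Chen and W.~Golab. A tunable incentive mechanism for binary aggregation without verification. arXiv:2606.30974, 2026.
\bibitem{CM} J.~Cr\'emer and R.~P. McLean. Full extraction of the surplus in Bayesian and dominant strategy auctions. \emph{Econometrica}, 56(6):1247--1257, 1988.
\bibitem{DG} A.~Dasgupta and A.~Ghosh. Crowdsourced judgement elicitation with endogenous proficiency. In \emph{Proceedings of WWW}, 2013.
\bibitem{H} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.
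\bibitem{LM} P.~Legros and S.~A. Matthews. Efficient and nearly-efficient partnerships. \emph{Review of Economic Studies}, 60(3):599--611, 1993.
\bibitem{kleros} C.~Lesaege, F.~Ast, and W.~George. Kleros: Short paper. Technical report, 2019.
\bibitem{LC} Y.~Liu and Y.~Chen. Learning to incentivize: Eliciting effort via output agreement. In \emph{Proceedings of IJCAI}, 2016.
\bibitem{R} D.~Rahman. But who will monitor the monitor? \emph{American Economic Review}, 102(6):2767--2797, 2012.
\end{thebibliography}

\end{document}
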